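\documentclass[12pt, parskip=full]{scrartcl}
\usepackage[utf8]{inputenc}
\setkomafont{sectioning}{\normalfont\normalcolor\bfseries}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gb}{\overline{\mathcal{G}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\SMFE}{\operatorname{SMFE}}

\title{Baire-Typical Lipschitz Mean Field Games with Finite State and Action Space Have One Stationary Equilibrium or Uncountably Many}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

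\begin{abstract}
Essential stationary equilibria of mean field games with finite state and action space have been studied by Baire category in the uniform metric. We ask how many stationary equilibria a typical game has in this metric. The space of all games with Lipschitz transition rates is meagre in itself, so we fix a Lipschitz bound, in arbitrary norms, for the rates and optionally also for the rewards. We prove that a typical game is then essential and has either exactly one stationary equilibrium or a Cantor set of them together with finitely many others. In the first case the equilibrium is deterministic and Lipschitz stable. In the second case the equilibrium set violates any modulus of continuity fixed in advance. For Euclidean bounds on rates and rewards, we determine the upper growth exponent, as $\delta\to0$, of the least number of equilibria among the games within distance $\delta$ of a typical game. It counts randomizations and slow modes at equilibrium, and it equals the packing dimension of the equilibrium set.
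\end{abstract}

\textbf{Keywords:} mean field game, stationary equilibrium, essential equilibrium, Baire category, packing dimension

\textbf{JEL Classifications:} C73, C72, C62

\section{Introduction}

Mean field games, which go back to \citet{LL} and \citet{HMC}, model a continuum of players who react only to the distribution of the other players' states. A general continuous time model with finitely many states and actions is due to \citet{DGG}. For this model \citet{Na} proved that stationary equilibria exist and showed how to compute them.

Transition rates and rewards are never known exactly. Following \citet{WJ}, \citet{Nb} therefore calls a stationary equilibrium essential if all nearby games have an equilibrium close to it. She equips the set $\G$ of games with Lipschitz rates and continuous rewards with the uniform metric and, using a theorem of Fort, obtains that the games with only essential equilibria are residual. She also gives two sufficient conditions for essentiality, one for unique equilibria and one for deterministic equilibria. It remains open what the equilibrium set of a typical game looks like. Generic finite games have a finite odd number of equilibria \citep{Wilson,Harsanyi}, and generic stochastic games have finitely many Markov perfect equilibria \citep{DE}. One might expect the same here.

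The question needs some care. Contrary to Remark~2.1 in the arXiv version of \citet{Nb}, the space $\G$ is not complete. It is even meagre in itself, so that all its subsets are residual. We keep the metric and restore completeness by fixing a Lipschitz bound for the rates, and optionally for the rewards. A property is typical if it holds on a residual subset of such a class.

This paper proves that finite multiplicity is atypical in every such class, whatever the bound and the norms. A typical game is essential, and it has either one equilibrium or uncountably many (Theorem~\ref{thm:main}). The first case occurs exactly if all equilibria are deterministic and satisfy an explicit condition, which says that the individual dynamics relax faster than the rates can react to the population. In particular, no non-deterministic equilibrium of a typical game is isolated. The two cases also differ in their stability. A unique equilibrium moves at most linearly in the size of a perturbation, whereas an uncountable equilibrium set violates any modulus of continuity fixed in advance.

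We then ask how much of this multiplicity is visible if the game is only known up to an error $\delta$. Let $N_\delta(G)$ be the least number of equilibria of a game within distance $\delta$ of $G$. For Euclidean Lipschitz bounds on rates and rewards we show that a typical game satisfies
$$\limsup_{\delta\to0}\frac{\log N_\delta(G)}{\log(1/\delta)}=\max_{\text{equilibria}}\big(\text{number of randomizations}+\text{number of slow modes}\big).$$
The slow modes are the eigenvalues in $(0,1)$ of a quadratic form that is computed from the rates and rewards at the equilibrium. The same integer is the packing dimension of the equilibrium set, although the Hausdorff dimension is zero (Theorem~\ref{thm:count}).

The closest earlier results that we know concern two extreme classes of self-maps of a compact convex set. A typical nonexpansive map has a unique fixed point \citep{dBM}. A typical continuous map has a Cantor set of fixed points \citep{Zam}, and the nontrivial fibres of typical continuous maps $[0,1]^n\to\R^n$ have Hausdorff dimension $0$ and packing dimension $n$ \citep{Kirchheim,Balka}. In our classes best replies are set-valued, the threshold between the two kinds of behaviour depends on the equilibrium, and the intermediate integer dimensions occur. Baire category under a fixed Lipschitz bound is a standard setting in geometric measure theory, see \citet{Bate}. The analogue of $N_\delta$ for maps was studied by \citet{MN}. For Lipschitz maps between $n$-dimensional spaces they obtain the bound $O(\delta^{-n})$. For games with $n+1$ states we replace $n$ by the exponent that is attained. Our proofs combine classical tools: Sard's theorem on an equilibrium manifold, as in \citet{Harsanyi}, a Lyapunov--Schmidt reduction, and the fixed point index.

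Section~\ref{sec:model} describes the model, the classes of games and the linearized equilibrium conditions. Section~\ref{sec:main} proves the dichotomy. Section~\ref{sec:count} contains the counting result and examples.

\section{Stationary Equilibria in Lipschitz Classes of Games}\label{sec:model}

We use the model of \citet{Na,Nb}. Fix states $\mathcal S=\{1,\dots,S\}$ with $S\ge2$, actions $\mathcal A=\{1,\dots,A\}$ and a discount rate $\beta\in(0,1)$. Let $\Delta$ be the probability simplex over $\mathcal S$, let $T=\{h\in\R^S:\sum_ih_i=0\}$, and put $n=S-1$. Elements of $\Delta$ and $T$ are row vectors, and $|\cdot|$ is the Euclidean norm.

A \emph{parameter} $\theta=(Q,r)\in\R^P$ consists of $S(S-1)A$ rates $Q_{ija}$ with $i\ne j$ and $SA$ rewards $r_{ia}$. We define $Q_{iia}$ such that the row $Q_{ia}=(Q_{ija})_j$ lies in $T$. The words ``rates'' and the norm $|Q|$ always refer to the entries with $i\neq j$. Let $\Theta$ be the set of parameters with nonnegative rates. A \emph{game} is a continuous map $G=(Q,r):\Delta\to\Theta$. If the population distribution is $m$, a player in state $i$ who chooses $a$ earns the flow reward $r_{ia}(m)$ and jumps to $j$ at rate $Q_{ija}(m)$. The games form a complete space $\Gb$ under $|G-G'|_\infty=\max_m|G(m)-G'(m)|$, which is equivalent to the metric of \citet{Nb}. Her space $\G$ is the dense subset of games with Lipschitz rates.

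For $\theta\in\Theta$ the value $v=v(\theta)$ of the individual control problem is the unique solution of $\beta v_i=\max_a(r_{ia}+Q_{ia}\cdot v)$, and it is continuous in $\theta$. Put
$$g_{ia}(\theta)=\beta v_i-r_{ia}-Q_{ia}\cdot v\ge0,\qquad \sigma(\theta)=\{(i,a):g_{ia}(\theta)=0\}.$$
A stationary strategy $\pi=(\pi_{ia})$ is optimal if and only if it is supported on $\sigma(\theta)$ \citep[Section~3]{Na}. Let $Q^\pi$ be the generator with rows $\sum_a\pi_{ia}Q_{ia}$. Then $(m,\pi)$ is a \emph{(stationary) equilibrium} of $G$ if
\begin{equation}\label{eq:eq}
mQ^\pi(m)=0\qquad\text{and}\qquad\operatorname{supp}\pi\subseteq\sigma(G(m)).
\end{equation}
We write $\SMFE(G)$ for the set of equilibria and $E(G)\subseteq\Delta$ for the set of equilibrium distributions. Since \eqref{eq:eq} is a closed condition, both are compact and upper semicontinuous in $G$. They are nonempty on $\G$ by \citet[Theorem~4.1]{Na}, and hence on $\Gb$.

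An equilibrium of $G$ is \emph{essential} if for each of its neighbourhoods all games sufficiently close to $G$ have an equilibrium in that neighbourhood. By density and closedness it does not matter whether these games range over $\G$ or $\Gb$. A game is essential if all its equilibria are. Equivalently, it is a point of continuity of $\SMFE$ for the Hausdorff metric $d_H$ \citep[proof of Theorem~3.1]{Nb}.

\begin{remark}\label{rem:meagre}
The games whose rates are $L$-Lipschitz form a closed subset of $\G$. It has empty interior, as one sees by adding $\epsilon(1+\sin(m_1/\epsilon^2))$ to one rate. Hence $\G$ is meagre in itself, and Baire's theorem says nothing about it. Moreover, by Baire's theorem the Lipschitz constant of the rates is locally bounded on an open dense part of any complete subspace of $\G$. This motivates the next definition.
\end{remark}

\begin{definition}
Let $|\cdot|_*$ be a norm on $T$. Let $U\subseteq\R^P$ be a subspace with a seminorm $\|\cdot\|$ of one of the following types:
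\begin{enumerate}
\item[(a)] $U=\R^P$, and $\|\cdot\|$ is a norm of $(Q,r)$ or a norm of $Q$ alone;
\item[(b)] $U=\{(Q,r):Q=0\}$, and $\|\cdot\|$ is a norm or zero;
\item[(c)] $U=\R^P$, and $\|\cdot\|$ is zero.
\end{enumerate}
The associated \emph{Lipschitz class} is
$$\K=\{G\in\Gb:\ G(m)-G(m')\in U\text{ and }\|G(m)-G(m')\|\le|m-m'|_*\text{ for all }m,m'\}.$$
It is closed in $\Gb$, hence complete. A property holds for a \emph{typical} $G\in\K$ if it holds on a residual subset of $\K$.
\end{definition}

The Lipschitz constants are part of the seminorm. Type (b) describes rates that do not depend on the population, and type (c) gives $\K=\Gb$. For a linear map $M:T\to U$ we write $\|M\|=\max_{|h|_*=1}\|Mh\|$.

Condition \eqref{eq:eq} involves $G$ only through $G(m)$. So there is a closed set $W\subseteq\Delta\times\Theta$ such that $E(G)=\{m:(m,G(m))\in W\}$ for all games.

\begin{definition}
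A point $w=(m,\theta)\in W$ is \emph{simple} if all rates are positive, the vectors $(e_i,Q_{ia})$ with $(i,a)\in\sigma=\sigma(\theta)$ are linearly independent, and the solution $\mu\in\R^\sigma$ of
\begin{equation}\label{eq:mu}
\sum_{(i,a)\in\sigma}\mu_{ia}(e_i,Q_{ia})=(m,0)
\end{equation}
is strictly positive. The set of simple points is $W^\circ$.
\end{definition}

At a simple point $m$ is interior and the equilibrium strategy $\pi_{ia}=\mu_{ia}/m_i$ is unique. We call $k(w)=|\sigma|-S$ its \emph{number of randomizations}. Since $Q^\pi$ is irreducible, $h\mapsto hQ^\pi$ is an automorphism of $T$ whose eigenvalues have negative real part. We apply all notions defined for $w$ to an equilibrium $(m,\pi)$ of $G$ by taking $w=(m,G(m))$.

\begin{lemma}\label{lem:manifold}
The set $W^\circ$ is open in $W$ and is an analytic submanifold of dimension $P$. On it $\sigma$ is locally constant, and $\mu$ is locally the restriction of an analytic function of $(m,Q)$. The tangent space $\T_w$ consists of all $(h,\dot Q,\dot r)\in T\times\R^P$ for which there are $\dot\mu\in\R^\sigma$ and $\dot v\in\R^S$ with
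\begin{align}
\sum_{(i,a)\in\sigma}\dot\mu_{ia}(e_i,Q_{ia})&=\Big(h,\,-\sum_{(i,a)\in\sigma}\mu_{ia}\dot Q_{ia}\Big),\label{eq:T1}\\
\beta\dot v_i-Q_{ia}\cdot\dot v&=\dot r_{ia}+\dot Q_{ia}\cdot v\qquad\text{for all }(i,a)\in\sigma.\label{eq:T2}
\end{align}
The points of $W\setminus W^\circ$ with positive rates are covered by finitely many smooth images of manifolds of dimension less than $P$.
\end{lemma}

\begin{proof}
Let $\tau\subseteq\sigma\subseteq\mathcal S\times\mathcal A$, where $\tau$ contains a pair $(i,a)$ for every state $i$. Let $X_{\tau,\sigma}$ be the set of all $(\mu,Q,v,g)$ such that $\mu$ is a probability vector with support $\tau$, the rates $Q$ are positive, $\sum\mu_{ia}Q_{ia}=0$, $v\in\R^S$, and $g\ge0$ vanishes exactly on $\sigma$. The map $\dot Q\mapsto\sum\mu_{ia}\dot Q_{ia}$ is onto $T$. So $X_{\tau,\sigma}$ is an analytic manifold of dimension
$$(|\tau|-1)+(S(S-1)A-n)+S+(SA-|\sigma|)=P-|\sigma\setminus\tau|.$$
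The formulas $m_i=\sum_a\mu_{ia}$ and $r_{ia}=\beta v_i-Q_{ia}\cdot v-g_{ia}$ define a map $\iota:X_{\tau,\sigma}\to W$.

Let $w\in W$ have positive rates. Then $m$ is interior by irreducibility, and the nonnegative solutions of \eqref{eq:mu} form a nonempty polytope. If $w$ is not simple, a vertex of this polytope has a support $\tau\subsetneq\sigma(\theta)$. This proves the last claim.

Let $w$ be simple and let $w'=(m',Q',r')\in W$ be close to $w$. Then $\sigma(Q',r')\subseteq\sigma$, and the vectors $(e_i,Q'_{ia})$ indexed by $\sigma$ are still independent. So the solution $\mu'$ of \eqref{eq:mu} at $w'$ is given by the least squares formula, which is analytic in $(m',Q')$. It is close to $\mu$ and thus positive on $\sigma$. Hence $\sigma(Q',r')=\sigma$ and $w'$ is simple. For a deterministic strategy $d$ supported on $\sigma$ we have $v'=(\beta I-Q'^d)^{-1}r'^d$, where $r'^d_i=r'_{id(i)}$. So $v'$ and $g'$ are analytic as well. Therefore $\iota|_{X_{\sigma,\sigma}}$ has an analytic local left inverse and parametrizes $W$ near $w$. Differentiating $\iota$ gives \eqref{eq:T1} and \eqref{eq:T2}.
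\end{proof}

We note three consequences. First, \eqref{eq:T2} can always be met by $\dot v=0$ and $\dot r=-\dot Qv$, where $(\dot Qv)_{ia}=\dot Q_{ia}\cdot v$. With $\dot\mu_{ia}=h_i\pi_{ia}$, equation \eqref{eq:T1} becomes $hQ^\pi+\sum\mu_{ia}\dot Q_{ia}=0$. This can be solved for $\dot Q$ given $h$, and for $h$ given $\dot Q$. Write $W=\Psi^{-1}(0)$ near $w$ with an analytic submersion $\Psi$ into $\R^n$, and let $\Psi_m,\Psi_\theta$ be its partial derivatives at $w$. Subtracting suitable tangent vectors from an arbitrary vector, we obtain
\begin{equation}\label{eq:onto}
\Psi_\theta(\R^P)=\R^n\qquad\text{and}\qquad\Psi_m(T)+\Psi_\theta(U)=\R^n.
\end{equation}

Second, the map $\dot\mu\mapsto(\sum\dot\mu_{ia},\sum\dot\mu_{ia}Q_{ia})$ from $\R^\sigma$ to $\R\times T$ is onto by irreducibility, so its kernel has dimension $k(w)$. On this kernel $\dot\mu\mapsto h$ is injective by linear independence. Hence
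\begin{equation}\label{eq:H0}
H_0:=\{h:\text{\eqref{eq:T1} is solvable with }\dot Q=0\}=\{h:(h,0)\in\T_w\}\quad\text{has dimension }k(w).
\end{equation}

Third, for $t>0$ the point $w_t=(m,\,tQ,\,r+(1-t)Qv)$ is simple and has the same $\mu$, $v$ and $g$ as $w$. We call $(w_t)_{t>0}$ the \emph{ray} through $w$.

\begin{definition}
For a Lipschitz class $\K$ and $w\in W^\circ$ let
\begin{align*}
\gamma(w)&=\inf\{\|\eta\|:\ (h,\eta)\in\T_w,\ \eta\in U,\ |h|_*=1\}\in[0,\infty],\\
\nu(w)&=\max\big\{\dim\{h:(h,Mh)\in\T_w\}:\ M:T\to U\text{ linear},\ \|M\|<1\big\}.
\end{align*}
We call a simple point $w$ \emph{rigid} if $\gamma(w)>1$ and \emph{flexible} if $\gamma(w)<1$.
\end{definition}

Thus $\nu(w)$ is the largest degeneracy of the linearized equilibrium conditions that a derivative strictly inside the Lipschitz bound can produce. No derivative of the game itself is involved. By the Hahn--Banach theorem, $w$ is flexible if and only if $\nu(w)\ge1$.

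\begin{lemma}\label{lem:gamma}
We have $\nu\ge k$, so rigid equilibria are deterministic. The function $\gamma$ is continuous on $W^\circ$, and $Z=\{\gamma=1\}$ has measure zero in $W^\circ$.
\end{lemma}

\begin{proof}
By \eqref{eq:H0}, the choice $M=0$ gives $\nu\ge k$, and $\gamma=0$ where $k\ge1$. Let $k(w)=0$ and let $d$ be the equilibrium strategy. Then \eqref{eq:T2} is solvable for all $(\dot Q,\dot r)$, and \eqref{eq:T1} reads $hQ^d+m\dot Q^d=0$. So $\gamma(w)=\infty$ for type (b) and $\gamma(w)=0$ for type (c). For type (a), $\|\dot Q\|_0=\min_{\dot r}\|(\dot Q,\dot r)\|$ is a norm and
\begin{equation}\label{eq:gamma}
\gamma(w)=\min\{\|\dot Q\|_0:\ hQ^d+m\dot Q^d=0,\ |h|_*=1\}.
\end{equation}
This is continuous because $\dot Q\mapsto m\dot Q^d$ is onto $T$, and it satisfies $\gamma(w_t)=t\gamma(w)$. Hence $Z$ meets each ray at most once, and it is a null set by Fubini's theorem.
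\end{proof}

\section{Typical Games Have One Equilibrium or Uncountably Many}\label{sec:main}

In this section we fix a Lipschitz class $\K$ and prove the first main result. The proof rests on two perturbations. One makes the equilibrium set finite. The other splits a flexible equilibrium into many equilibria that survive further perturbation. A Cantor set is a nonempty compact totally disconnected set without isolated points.

\begin{theorem}\label{thm:main}
Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing with $\omega(0+)=0$. A typical game $G\in\K$ is essential, $E(G)$ has Hausdorff dimension zero, and every equilibrium is rigid or flexible. The rigid equilibria are deterministic, isolated and finite in number. Moreover, exactly one of the following holds.
\begin{enumerate}
\item[(A)] The game has exactly one equilibrium. It is rigid, and there is a constant $C$ with
$d_H(\SMFE(G),\SMFE(G'))\le C|G-G'|_\infty$ for all $G'\in\Gb$.
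\item[(B)] The flexible equilibria form a Cantor set, and
$$\limsup_{\K\ni G'\to G}\frac{d_H(E(G),E(G'))}{\omega(|G-G'|_\infty)}=\infty.$$
\end{enumerate}
\end{theorem}

For smoothing we use a smooth probability density $\kappa$ with compact support in the interior of $\Delta$, and we put $G^\epsilon(m)=\int G((1-\epsilon)m+\epsilon y)\kappa(y)\,\mathrm dy$. For $G\in\K$, the game $G^\epsilon\in\K$ is smooth on a neighbourhood of $\Delta$, satisfies $\|DG^\epsilon\|\le1-\epsilon$, and tends to $G$ as $\epsilon\to0$.

\begin{lemma}\label{lem:dense}
Let $Z'$ be a relatively closed null set in $W^\circ$. Let $\mathcal O(Z')$ be the set of all $G\in\K$ with $(m,G(m))\in W^\circ\setminus Z'$ for all $m\in E(G)$. Then $\mathcal O(Z')$ is open, and the smooth essential games in $\mathcal O(Z')$ with finitely many equilibria are dense in $\K$.
\end{lemma}

\begin{proof}
Openness holds because $W\setminus(W^\circ\setminus Z')$ is closed and the graph of a game is compact.

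For density we may start from a smooth $G\in\K$. Let $\Phi(m,\theta)=\theta-G(m)$. By Lemma~\ref{lem:manifold}, the image under $\Phi$ of the non-simple points of $W$ with positive rates is a null set in $\R^P$. So is $\Phi(Z')$, and so is, by Sard's theorem, the set of critical values of $\Phi|_{W^\circ}$. Choose a small $z\in\R^P$ with positive rates outside these three sets. Then $G+z\in\mathcal O(Z')$.

At an equilibrium of $G+z$, regularity of $z$ means that $(h,DG\,h)\in\T_w$ only for $h=0$. So the equilibrium is a nondegenerate zero of $m\mapsto\Psi(m,G(m)+z)$. It is therefore isolated, and by Brouwer's theorem it persists under all small continuous perturbations. Since $\pi$ is continuous on $W^\circ$, it is essential.
\end{proof}

\begin{lemma}\label{lem:split}
Let $G\in\K$ and let $m_0\in E(G)$ be flexible, with $\ell=\nu(m_0,G(m_0))$. Let $\mathcal N$ be a neighbourhood of $G$ in $\K$ and $O$ a neighbourhood of $m_0$. Then there is a $c>0$ such that for all small $\rho>0$ there are games $G_\rho,G^*_\rho\in\mathcal N$ with the following properties.
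\begin{enumerate}
\item[(i)] Every $G'\in\Gb$ with $|G'-G_\rho|_\infty\le c\rho$ has at least $c\rho^{-\ell}$ equilibrium distributions in $O$ with mutual distances at least $\rho$. One of them is within distance $3\rho$ of $m_0$.
\item[(ii)] We have $|G^*_\rho-G_\rho|_\infty\le\rho/c$, and $E(G^*_\rho)$ has no point within distance $c$ of $m_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta_0=G(m_0)$ and take $\mathcal N$ open. We first replace $G$ by $(1-t)G+t\theta_0$ with a small $t>0$, which has positive rates. We then replace it by $G^\epsilon-G^\epsilon(m_0)+\theta_0$. So we may assume that $G$ is smooth with positive rates and $\sup\|DG\|<1$, and still $G(m_0)=\theta_0$.

\textit{Step 1: A local model.}
Let $M$ attain the maximum in the definition of $\nu$. Put $J=\Psi_m+\Psi_\theta M$ and $H=\ker J$, so that $\dim H=\ell$. By \eqref{eq:onto} there is a linear map $R:H\to U$ with $J(T)\oplus\Psi_\theta R(H)=\R^n$. Write $m=m_0+x+u$ with $x\in H$ and $u\in H^\perp$. For $y\in H$ put
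$$F(x,u,y)=\Psi\big(m,\ \theta_0+M(x+u)+Ry\big).$$
At the origin $\partial_xF=0$, and $\partial_{(u,y)}F$ is invertible. So near the origin the zeros of $F$ form a smooth graph $(u,y)=(\hat u(x),\hat y(x))$, where $\hat u$, $\hat y$ and their first derivatives vanish at $0$. By Taylor's formula,
$$F(x,u,y)=\Xi(x,u,y)\big[(u-\hat u(x))+(y-\hat y(x))\big]$$
near the origin. Here $\Xi(x,u,y):T\to\R^n$ is a continuous family of linear isomorphisms with bounded inverses. Define $\phi(m)=\theta_0+M(m-m_0)+R\hat y(x)$. Then $\phi(m_0)=\theta_0$ and $D\phi(m_0)=M$.

\textit{Step 2: Inserting the model into $G$.}
Let $\zeta:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[2,\infty)$, with $|\zeta'|\le1$. For $\alpha,s>0$ let $\chi(m)=\zeta(\alpha\log(s/|m-m_0|))$ and $\chi(m_0)=1$. This function equals $1$ near $m_0$, vanishes for $|m-m_0|\ge s$, and satisfies $|D\chi(m)|\le\alpha/|m-m_0|$.

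Put $G_0=G+\chi(\phi-G)$. We have $\phi(m)-G(m)\in U$ and $\|\phi(m)-G(m)\|\le C|m-m_0|$. Hence, on the support of $\chi$,
$$\|DG_0\|\le\max\{\|DG\|,\|D\phi\|\}+C'\alpha,$$
where $C'$ does not depend on $\alpha$ and $s$. Fix $\alpha$ and $s$ so small that $\sup\|DG_0\|<1$, that $G_0$ has positive rates, and that $G_0\in\mathcal N$. Then
$$G^{(p)}(m)=G_0(m)+\chi(m)Rp(x)$$
belongs to $\mathcal N$ for every $p:H\to H$ with sufficiently small $C^1$-norm.

Let $O'\subseteq O$ be a small ball around $m_0$, of radius $c_0$, on which $\chi=1$ and $|\hat u(x)|\le|x|$. There $\Psi(m,G^{(p)}(m))=F(x,u,\hat y(x)+p(x))$. Let $G'\in\Gb$ satisfy $|G'-G^{(p)}|_\infty\le\delta$ with $\delta$ small. Applying $\Xi^{-1}$ to $\Psi(m,G'(m))$, we see that $m\in O'$ lies in $E(G')$ if and only if
\begin{equation}\label{eq:reduced}
(u-\hat u(x))+p(x)+e(m)=0.
\end{equation}
Here $e:O'\to T$ is continuous and $|e|\le C_0\delta$, with $C_0$ independent of $p$ and $G'$.

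\textit{Step 3: Choice of $p$.}
Let $G^*_\rho=G^{(p)}$ for a constant $p$ of length $\rho$. Since $p\in H$ and $u-\hat u(x)\in H^\perp$, equation \eqref{eq:reduced} with $e=0$ has no solution.

Next identify $H$ isometrically with $\R^\ell$. Let $\psi$ be smooth and $4$-periodic with $\psi(t)=t$ on $[-1,1]$. Let $G_\rho=G^{(p)}$ for
$$p(x)=\lambda\rho\,\big(\psi(x_1/\rho),\dots,\psi(x_\ell/\rho)\big),$$
where $\lambda\in(0,1)$ is small and fixed. For small $\rho$ both games lie in $\mathcal N$, and their distance is $O(\rho)$. This proves (ii).

For $\xi\in4\rho\mathbb Z^\ell$ with $|\xi|\le c_0/4$ consider the cell $\{|x-\xi|\le\rho,\ |u-\hat u(x)|\le\rho\}\subseteq O'$. On it $p(x)=\lambda(x-\xi)$. In the coordinates $(x,u-\hat u(x))$, equation \eqref{eq:reduced} is the fixed point equation of the map
$$m\mapsto\big(\xi-\lambda^{-1}P_He(m),\ -P_{H^\perp}e(m)\big),$$
where $P_H$ and $P_{H^\perp}$ are the orthogonal projections. If $C_0\delta\le\lambda\rho$, this map sends the cell into itself. By Brouwer's theorem each cell then meets $E(G')$. The cells have mutual distances at least $2\rho$, their number is of order $\rho^{-\ell}$, and the cell with $\xi=0$ lies within distance $3\rho$ of $m_0$. This proves (i).
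\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textit{Step 1: A typical game is essential, and $E(G)$ has Hausdorff dimension zero.}

The essential games are the points of continuity of a map between metric spaces, so they form a $G_\delta$-set in $\Gb$. Its intersection with $\K$ is dense by Lemma~\ref{lem:dense}, hence residual.

Consider the games for which $E(G)$ is covered by finitely many open balls $B$ with $\sum(\operatorname{diam}B)^{1/j}<1/j$. This set is open by upper semicontinuity and dense by Lemma~\ref{lem:dense}. Intersecting over $j\in\mathbb N$ gives Hausdorff dimension zero.

Finally, by Lemmas~\ref{lem:gamma} and \ref{lem:dense} we may assume $G\in\mathcal O(Z)$. Then every equilibrium is rigid or flexible, both kinds form compact sets, and $\SMFE(G)$ is homeomorphic to $E(G)$.

\textit{Step 2: The flexible equilibria of a typical game form a Cantor set or do not exist.}

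Let $O$ range over a countable base of $\Delta$, and let $\ell\in\{1,\dots,n\}$ and $j\in\mathbb N$. Let $\mathcal V(O,\ell,j)$ be the set of $G\in\K$ for which there are $\rho\in(0,1/j)$ and $\delta>\rho^{1+1/j}$ with the following property: every $G'\in\Gb$ with $|G'-G|_\infty<\delta$ has more than $\rho^{-\ell+1/j}$ equilibrium distributions in $O$ with mutual distances at least $\rho$.

This set is open. By Lemma~\ref{lem:split}(i), its closure contains every game in $\K$ that has a simple equilibrium in $O$ with $\nu=\ell$. The boundary of an open set is nowhere dense. So a typical game satisfies, for all $O$ and $\ell\ge1$,
\begin{equation}\label{eq:V}
G\text{ has an equilibrium in $O$ with }\nu=\ell\quad\Longrightarrow\quad G\in\bigcap_j\mathcal V(O,\ell,j).
\end{equation}
In particular, no flexible equilibrium is isolated in $E(G)$. The flexible equilibria form a compact and relatively open subset of $E(G)$, which is totally disconnected by Step~1. This proves the claim.

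\textit{Step 3: A typical game with a flexible equilibrium satisfies (B).}

Let $\mathcal V_j$ be the interior of the set of $G\in\K$ for which some $G'\in\K$ satisfies
$$0<|G-G'|_\infty<1/j\qquad\text{and}\qquad d_H(E(G),E(G'))>j\,\omega(|G-G'|_\infty).$$
In Lemma~\ref{lem:split}, every game within distance $c\rho$ of $G_\rho$ has distance at most $(c+1/c)\rho$ from $G^*_\rho$. The two sets of equilibrium distributions have Hausdorff distance at least $c-3\rho$. Hence $G_\rho\in\mathcal V_j$ for small $\rho$. So the closure of $\mathcal V_j$ contains all games with a flexible equilibrium, and we conclude as in Step~2.

\textit{Step 4: Rigid equilibria are isolated.}

Let $(m_0,d)$ be a rigid equilibrium of $G\in\K$. Then $\K$ is of type (a) or (b). For $t\in[0,1]$ put $Q_t=(1-t)Q(m_0)+tQ$. With $h=m-m_0$ and $\dot Q=Q_t(m)-Q(m_0)$ we have
$$mQ_t^d(m)=\big(hQ^d(m_0)+m_0\dot Q^d\big)+h\dot Q^d.$$
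For type (a) we have $\|\dot Q\|_0\le|h|_*$. By \eqref{eq:gamma}, the bracket does not vanish on the compact set $\{|h|_*=1,\ \|\dot Q\|_0\le1\}$, so its norm is at least a constant times $|h|$. For type (b) the same holds because $\dot Q=0$. The last term is $O(|h|^2)$. Thus there is a $c>0$ with
\begin{equation}\label{eq:rigid}
|mQ_t^d(m)|\ge c\,|m-m_0|\qquad\text{for all $m$ near $m_0$ and all }t\in[0,1].
\end{equation}
Near $m_0$ the only optimal stationary strategy is $d$, so the equilibrium is isolated. For $G\in\mathcal O(Z)$ the rigid equilibria thus form a compact discrete set, which is finite.

\textit{Step 5: A game with only rigid equilibria satisfies (A).}

Let $\pi^\epsilon_{ia}(m)$ be proportional in $a$ to $\max\{\epsilon-g_{ia}(G(m)),0\}$, and put
$$f_\epsilon(m)=m+s\,mQ^{\pi^\epsilon(m)}(m).$$
For a small fixed $s>0$ this is a continuous self-map of $\Delta$. As $\epsilon\to0$, its fixed points can accumulate only at $E(G)$. Each of the finitely many equilibria $(m_0,d)$ has a neighbourhood on which \eqref{eq:rigid} holds and on which $\pi^\epsilon=d$ for all small $\epsilon$. So for small $\epsilon$ the fixed points of $f_\epsilon$ are exactly the points of $E(G)$.

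By \eqref{eq:rigid} and homotopy invariance, the fixed point index of $f_\epsilon$ at $m_0$ equals that of $m\mapsto m+s\,mQ^d(m_0)$. This is the sign of the determinant of $-Q^d(m_0)$ on $T$. It is $+1$, because all eigenvalues of this map have positive real part. The indices of a self-map of $\Delta$ sum to $1$. Hence there is exactly one equilibrium $(m_0,d)$.

Now let $G'$ be close to $G$ and let $(m',\pi')\in\SMFE(G')$. By upper semicontinuity $m'$ is close to $m_0$, and thus $\pi'=d$. Then \eqref{eq:rigid} with $t=1$ yields
$$c\,|m'-m_0|\le|m'(Q^d(m')-Q'^d(m'))|\le C|G-G'|_\infty.$$
Since $d_H$ is bounded, the estimate extends to all $G'$ with a larger constant.
\end{proof}

The first part of the next corollary confirms the density statement in \citet[Theorem~3.1]{Nb} without using completeness of $\G$. The second part applies whenever her criteria produce a non-deterministic essential equilibrium or several essential equilibria.

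\begin{corollary}\label{cor}
The essential games are dense in $\G$. If $G\in\K$ has two essential equilibria, or an essential equilibrium that is not deterministic, then a typical game in some neighbourhood of $G$ in $\K$ has uncountably many equilibria.
\end{corollary}

\begin{proof}
The space $\G$ is a union of classes of type (a), so Lemma~\ref{lem:dense} gives the first claim. In the second situation every game near $G$ has two equilibria or a non-deterministic one. This excludes (A).
\end{proof}

\section{A Counting Result for Equilibria under Perturbation}\label{sec:count}

Games with finitely many equilibria are dense, so a Cantor set of equilibria can always be reduced to a finite set by a small perturbation. We now ask how small this finite set can be made, and we put
$$N_\delta(G)=\min\{\#\SMFE(G'):\ G'\in\Gb,\ |G'-G|_\infty\le\delta\}.$$
A lower bound is contained in \eqref{eq:V}. For a matching upper bound we restrict ourselves to the \emph{Euclidean classes} $\G_{L,K}$ with $0\le L<\infty$ and $0<K\le\infty$. They are given by $|\cdot|_*=|\cdot|$ and
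$$\|(\dot Q,\dot r)\|^2=|\dot Q|^2/L^2+|\dot r|^2/K^2.$$
For $K=\infty$ the second term is dropped. For $L=0$ the first term is dropped and the class is of type (b). We first compute $\nu$ in these classes. Then we show that the equilibrium set extends in at most $\nu$ directions.

\begin{lemma}\label{lem:form}
Let $\K=\G_{L,K}$. If $L=0$, then $\nu=k$. If $L>0$, then
$$c_w(h)=\min\{\|\eta\|^2:(h,\eta)\in\T_w\}$$
is a positive semidefinite quadratic form on $T$, and $\nu(w)$ is $k(w)$ plus the number of its eigenvalues in $(0,1)$, counted with multiplicity.

In both cases there is a relatively closed null set $Z_1\subseteq W^\circ$ outside which $\nu$ is locally constant and the following holds. For each $w\notin Z_1$ there is a subspace $H\subseteq T$ of dimension $\nu(w)$ such that
\begin{equation}\label{eq:cone}
(h,\eta)\in\T_w,\quad h\in H^\perp,\quad\eta\in U,\quad\|\eta\|\le|h|\qquad\Longrightarrow\qquad h=0.
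\end{equation}
\end{lemma}

\begin{proof}
For $L=0$ everything follows from \eqref{eq:H0}, with $H=H_0$ and $Z_1=\emptyset$.

Let $L>0$. If $K<\infty$, then $c_w(h)$ is the squared norm of the least norm solution of $\Psi_\theta\eta=-\Psi_mh$. By \eqref{eq:onto}, this solution is linear in $h$ and analytic in $w$.

If $K=\infty$ or $k(w)=0$, then \eqref{eq:T2} can be met at no cost. Equation \eqref{eq:T1} says that $hQ^\pi+y=-\sum\mu_{ia}\dot Q_{ia}$ for some $y$ in
$$Y=\operatorname{span}\{Q_{ia}-Q_{ia'}:(i,a),(i,a')\in\sigma\}.$$
This space has dimension $k(w)$ by linear independence. Minimizing over $\dot Q$ gives
\begin{equation}\label{eq:explicit}
c_w(h)=\frac1{L^2}\min_{y\in Y}\,(hQ^\pi+y)\Lambda^{-1}(hQ^\pi+y)^\top,\qquad
\Lambda=\sum_{(i,a)\in\sigma}\sum_{j\ne i}\mu_{ia}^2(e_j-e_i)^\top(e_j-e_i),
\end{equation}
where $\Lambda$ is inverted on $T$. So in all cases $c_w$ is analytic in $w$, its kernel is $H_0$, and there is a minimizer $\eta=M_0h$ that is linear in $h$.

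Let $H$ be spanned by the eigenvectors of $c_w$ with eigenvalue less than $1$. The choice $M=M_0P_H$ shows $\nu(w)\ge\dim H$. Conversely, if $\|M\|<1$ and $(h,Mh)\in\T_w$ with $h\ne0$, then $c_w(h)<|h|^2$. The min-max principle gives $\nu(w)\le\dim H$.

Let $Z_1=\{w:\det(I-c_w)=0\}$. Outside $Z_1$ the function $\nu$ is locally constant and \eqref{eq:cone} holds. If $(h,\dot Q)$ solves \eqref{eq:T1} at $w$, then $(h,t\dot Q,-t\dot Qv)\in\T_{w_t}$. So $c_{w_t}\to0$ as $t\to0$. Hence the analytic function $\det(I-c_w)$ does not vanish identically on any component of $W^\circ$, and $Z_1$ is a null set.
\end{proof}

\begin{lemma}\label{lem:graph}
Let $G\in\G_{L,K}$ and $w=(m_0,G(m_0))\in W^\circ\setminus Z_1$, and let $H$ be as in Lemma~\ref{lem:form}. Then there is a constant $C$ such that
$$|m-m'|\le C\big(|P_H(m-m')|+|z-z'|\big)$$
whenever $m,m'$ are near $m_0$, the vectors $z,z'\in\R^P$ are small, and both $(m,G(m)+z)$ and $(m',G(m')+z')$ lie in $W$.
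\end{lemma}

\begin{proof}
Otherwise there are such points with $m_j,m_j'\to m_0$ and $z_j,z_j'\to0$ for which, with $\rho_j=|m_j-m_j'|>0$, the quotients $(m_j-m_j')/\rho_j$ tend to a unit vector $h\in H^\perp$ and $(z_j-z_j')/\rho_j\to0$.

If $K<\infty$, a subsequence of $(G(m_j)-G(m_j'))/\rho_j$ tends to some $\eta\in U$ with $\|\eta\|\le1$. As a limit of secants of $W^\circ$ at $w$, the vector $(h,\eta)$ lies in $\T_w$.

If $K=\infty$, a subsequence of $(Q(m_j)-Q(m_j'))/\rho_j$ tends to some $\dot Q$ with $|\dot Q|\le L$. Since $\mu$ is a smooth function of $(m,Q)$, its difference quotients converge as well. Passing to the limit in \eqref{eq:mu} gives \eqref{eq:T1}. So $\eta=(\dot Q,-\dot Qv)\in U$ satisfies $(h,\eta)\in\T_w$ and $\|\eta\|\le1$.

Both cases contradict \eqref{eq:cone}.
\end{proof}

We can now prove the second main result. Recall that the packing dimension $\dim_PX$ is the infimum of all $s$ such that $X$ is a countable union of bounded sets of upper box dimension at most $s$. For a game with only simple equilibria let $\bar\nu(G)$ be the maximum of $\nu$ over its equilibria.

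\begin{theorem}\label{thm:count}
Let $0\le L<\infty$ and $0<K\le\infty$.
\begin{enumerate}
\item[(i)] For a typical $G\in\G_{L,K}$, every $m\in E(G)$ and every sufficiently small neighbourhood $O$ of $m$,
$$\dim_P(E(G)\cap O)=\nu(m,G(m)).$$
In particular, $\dim_P\SMFE(G)=\dim_PE(G)=\bar\nu(G)$.
\item[(ii)] Let $K<\infty$. Then $N_\delta(G)=O(\delta^{-\bar\nu(G)})$ as $\delta\to0$ for all $G$ in an open dense subset of $\G_{L,K}$. A typical $G\in\G_{L,K}$ satisfies
$$\limsup_{\delta\to0}\frac{\log N_\delta(G)}{\log(1/\delta)}=\bar\nu(G)\qquad\text{and}\qquad\liminf_{\delta\to0}\frac{\log N_\delta(G)}{\log(1/\delta)}=0.$$
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:dense}, the set $\mathcal O(Z_1)$ is open and dense. Let $G\in\mathcal O(Z_1)$.

\textit{Step 1: The packing dimension.}

Let $m\in E(G)$ and $\ell=\nu(m,G(m))$. By Lemma~\ref{lem:graph} with $z=z'=0$, the projection $P_H$ is bi-Lipschitz on $E(G)$ near $m$. So the local packing dimension is at most $\ell$.

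For the converse let $\ell\ge1$ and assume \eqref{eq:V}. Choose an open neighbourhood $O_1$ of $m$ whose closure lies in $O$ and in which all equilibria have $\nu=\ell$. Let $X$ be the closure of $E(G)\cap O_1$. By \eqref{eq:V}, every nonempty relatively open subset of $X$ has upper box dimension at least $\ell$. If $X$ is a countable union of sets, then by Baire's theorem the closure of one of them contains such an open subset. Taking closures does not change the upper box dimension, so $\dim_PX\ge\ell$.

Finally, $\pi$ is locally a smooth function of $(m,Q(m))$, and $Q$ is Lipschitz. So $\SMFE(G)$ and $E(G)$ are locally bi-Lipschitz equivalent.

\textit{Step 2: The upper bound for $N_\delta$.}

Let $K<\infty$, so that $G$ is Lipschitz. Put $\Phi(m,\theta)=\theta-G(m)$ and $\Sigma_\delta=\{w\in W:|\Phi(w)|\le\delta\}$. For small $\delta$ this set lies in a fixed compact part of $W^\circ$, and it is covered by finitely many fixed neighbourhoods in which Lemma~\ref{lem:graph} applies. In each of them we divide $\Sigma_\delta$ according to the cube of side $\delta$ in $H$ that contains $P_H(m-m_0)$. This gives $O(\delta^{-\bar\nu})$ pieces, and each has diameter $O(\delta)$ by Lemma~\ref{lem:graph}. Since $W^\circ$ is a manifold of dimension $P$, the $P$-dimensional volume of $\Sigma_\delta$ is $O(\delta^{P-\bar\nu})$. The area formula for the Lipschitz map $\Phi$ yields
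$$\int_{|z|\le\delta}\#\big(W\cap\Phi^{-1}(z)\big)\,\mathrm dz=O(\delta^{P-\bar\nu}).$$
The vectors $z$ with $|z|\le\delta$ and nonnegative rates have volume proportional to $\delta^P$. For each of them $G+z$ is a game with only simple equilibria, and the integrand counts these equilibria. Hence one of these games has $O(\delta^{-\bar\nu})$ equilibria.

\textit{Step 3: The two limits.}

If $\bar\nu=0$, then $1\le N_\delta=O(1)$. If $\bar\nu\ge1$, then \eqref{eq:V} provides numbers $\rho_j\to0$ such that $N_{\delta_j}(G)>\rho_j^{-\bar\nu+1/j}$ for $\delta_j=\rho_j^{1+1/j}$. Together with Step~2 this gives the upper limit.

For the lower limit consider the games that have, for some $\delta<1/j$, distance less than $\delta$ from a game with at most $\log(1/\delta)$ equilibria. This set is open, and it is dense by Lemma~\ref{lem:dense}. A typical game lies in it for all $j$.
\end{proof}

The two theorems differ in scope. Theorem~\ref{thm:main}, and the lower bound $\bar\nu(G)$ for the upper limit in Theorem~\ref{thm:count}(ii), hold in every Lipschitz class. We have proved the matching upper bounds only for Euclidean classes. Both theorems concern the uniform metric and classes in which every rate may be shifted. They make no claim about finer topologies, or about families in which some rates are forced to vanish.

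We close with three examples.

\textit{Two states.} Let $S=2$, and let $\K$ consist of the games in which each rate is $L$-Lipschitz in $m_1$, with $L>0$. At a simple deterministic equilibrium $(m,d)$, formula \eqref{eq:gamma} gives $\gamma=(Q^d_{12}(m)+Q^d_{21}(m))/L$. So a typical game has a unique equilibrium if all its equilibria are deterministic and have spectral gap greater than $L$. Otherwise it has uncountably many.

\textit{Congestion.} Let $S=A=2$ and let $b>0$ be small enough for the following game to lie in $\G_{0,K}$. State $1$ is left at rate $1/2$ or $2$, depending on the action, and pays $-bm_1$. State $2$ is left at rate $1$ and pays $-bm_2$ or $-bm_2-1$, depending on the action. In state $1$ the slow action is uniquely optimal if $m_1<1/2$, and it leads to $m_1=2/3$. The fast action is uniquely optimal if $m_1>1/2$, and it leads to $m_1=1/3$. So there is a unique equilibrium, with $m_1=1/2$ and probability $2/3$ on the slow action. It is essential by \citet[Corollary~3.2]{Nb}. By Corollary~\ref{cor} and Theorem~\ref{thm:count}, a typical nearby game in $\G_{0,K}$ has an uncountable equilibrium set of Hausdorff dimension $0$ and packing dimension $1$.

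\textit{Metastable blocks.} Let $L>0$. Consider a constant game with positive rates and a unique optimal stationary strategy $d$ for which $Q^d$ is symmetric. Its only equilibrium distribution is uniform, and $\Lambda=(2/S)I$ on $T$. By \eqref{eq:explicit}, $\nu$ is the number of nonzero eigenvalues of $-Q^d$ below $L\sqrt{2/S}$. Divide the states into $\ell+1$ blocks, with one large rate within blocks and one small rate between blocks. Then exactly $\ell$ nonzero eigenvalues lie below this threshold, and all others lie above it. Hence $\bar\nu=\ell$ on a neighbourhood of this game in $\G_{L,K}$. So both alternatives of Theorem~\ref{thm:main}, and every exponent in $\{0,\dots,S-1\}$, are typical on nonempty open subsets of $\G_{L,K}$.

\begin{thebibliography}{99}

\bibitem[Balka(2017)]{Balka}
R.~Balka. Dimensions of fibers of generic continuous maps. \emph{Monatsh. Math.}, 184:339--378, 2017. arXiv:1602.02609.

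\bibitem[Bate(2020)]{Bate}
D.~Bate. Purely unrectifiable metric spaces and perturbations of Lipschitz functions. \emph{Acta Math.}, 224:1--65, 2020. arXiv:1712.07139.

\bibitem[De~Blasi and Myjak(1976)]{dBM}
F.~S. De~Blasi and J.~Myjak. Sur la convergence des approximations successives pour les contractions non lin\'eaires dans un espace de Banach. \emph{C. R. Acad. Sci. Paris}, 283:185--187, 1976.

\bibitem[Doncel et~al.(2019)]{DGG}
J.~Doncel, N.~Gast, and B.~Gaujal. Discrete mean field games: Existence of equilibria and convergence. \emph{J. Dyn. Games}, 6(3):221--239, 2019.

\bibitem[Doraszelski and Escobar(2010)]{DE}
U.~Doraszelski and J.~F. Escobar. A theory of regular Markov perfect equilibria in dynamic stochastic games: Genericity, stability, and purification. \emph{Theor. Econ.}, 5(3):369--402, 2010.

\bibitem[Harsanyi(1973)]{Harsanyi}
J.~C. Harsanyi. Oddness of the number of equilibrium points: A new proof. \emph{Int. J. Game Theory}, 2:235--250, 1973.

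\bibitem[Huang et~al.(2006)]{HMC}
M.~Huang, R.~P. Malham\'e, and P.~E. Caines. Large population stochastic dynamic games: Closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.}, 6(3):221--252, 2006.

\bibitem[Kirchheim(1995)]{Kirchheim}
B.~Kirchheim. Hausdorff measure and level sets of typical continuous mappings in Euclidean spaces. \emph{Trans. Amer. Math. Soc.}, 347:1763--1777, 1995.

\bibitem[Lasry and Lions(2007)]{LL}
J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.}, 2(1):229--260, 2007.

\bibitem[Murdza and Nguyen(2022)]{MN}
A.~Murdza and K.~T. Nguyen. A quantitative version of the transversality theorem. arXiv:2112.07107, version of March 2022.

\bibitem[Neumann(2020a)]{Na}
B.~A. Neumann. Stationary equilibria of mean field games with finite state and action space. \emph{Dyn. Games Appl.}, 10:845--871, 2020.

\bibitem[Neumann(2020b)]{Nb}
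B.~A. Neumann. Essential stationary equilibria of mean field games with finite state and action space. arXiv:2010.09385, version of October 2020.

\bibitem[Wilson(1971)]{Wilson}
R.~Wilson. Computing equilibria of $N$-person games. \emph{SIAM J. Appl. Math.}, 21:80--87, 1971.

\bibitem[Wu and Jiang(1962)]{WJ}
W.-T. Wu and J.-H. Jiang. Essential equilibrium points of $n$-person non-cooperative games. \emph{Scientia Sinica}, 11(10):1307--1322, 1962.

\bibitem[Zamfirescu(1993)]{Zam}
T.~Zamfirescu. A generic view on the theorems of Brouwer and Schauder. \emph{Math. Z.}, 213:387--392, 1993.

\end{thebibliography}

\end{document}
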